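# A Short Convergence Proof for Distributionally Robust Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2022) introduced a Q-learning algorithm for environments that may be perturbed within a Kullback-Leibler (KL) ball, and proved that it converges to the optimal robust Q-function. Most of their proof concerns the mean and variance of a multilevel Monte-Carlo estimator. It relies on concentration inequalities and on locating the maximizers of random dual problems.

In this paper, we prove the same theorem, for the same algorithm, without either tool. One deterministic inequality compares the worst-case means of two coupled random variables, with a constant that depends on only one of the two laws. It yields both unbiasedness and the variance bound, for rewards and transitions alike. The proof covers every radius and every bounded reward distribution, including a boundary case that the original argument sets aside.

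## 1. Introduction

Distributionally robust reinforcement learning (RL) seeks a policy that performs well in every environment close to a given simulator. When closeness is measured by KL divergence, the Bellman operator is nonlinear in the simulator's distributions, so the usual Q-learning target is biased. Liu et al. (2022) removed this bias by multilevel randomization. Their main result (Theorem 3.10 there) is that the resulting iterates converge to the optimal robust Q-function.

The heart of the matter is to show that a worst-case mean computed from $n$ samples has mean-squared error $O(1/n)$. In dual form, the worst-case mean of $X$ is

$$\sup_{\beta>0}\left\{-\beta\log\mathbb E\,e^{-X/\beta}-\beta\delta\right\},$$

and this expression presents two obstacles.

1. **A random denominator.** The usual Lipschitz bound for the logarithm divides by the empirical mean of $e^{-X/\beta}$, which can be very small.
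2. **A random maximizer.** The bound deteriorates as $\beta\downarrow0$, and the empirical maximizer may lie near zero.

The original proof handles both by introducing events on which the sample behaves well and bounding their probabilities. This suggests a question:

*Can the error be controlled by one inequality that holds for every sample?*

### 1.1. Related Work

Robust dynamic programming is developed in Iyengar (2005), and the KL duality we use is in Hu & Hong (2013). The multilevel construction, and the summation that gives its mean and variance, come from Rhee & Glynn (2015) and Blanchet & Glynn (2015).

Later papers have pursued sample complexity under different hypotheses. Wang et al. (2023a) analyze a multilevel estimator of finite expected cost, assuming finitely many reward values and a radius that is small relative to the least positive probability. Wang et al. (2024) study a truncated, biased estimator, also with finitely many reward values. Wang et al. (2026) treat a model-based method with deterministic rewards. Wang et al. (2023b) extend the unbiased estimator to other uncertainty sets, and quote Liu et al. (2022) for the KL case. We know of no other proof of the original theorem in its full generality.

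Closest to our method is the literature on risk measures. Their continuity in Wasserstein distance is studied by Pichler (2013), and Prashanth & Bhat (2022) use such continuity to bound plug-in errors. Gupte et al. (2026) give a Wasserstein-2 bound that covers entropic risk with a fixed parameter. Li (2026) uses monotonicity in the dual variable to discard its small values, at the cost of an additive error. Li also shows that, for KL balls, no $n^{-1/2}$ error bound holds uniformly over bounded nominal laws. The constant we seek must therefore depend on the law.

### 1.2. Our Contributions

We answer the question with Lemma A.1: if $X,Y$ are bounded and $Y\ge\operatorname{ess\,inf}X$, their worst-case means differ by at most $\mathbb E|X-Y|/\kappa$, where $\kappa>0$ does not depend on $Y$. Jensen's inequality removes the first obstacle, and monotonicity in $\beta$ removes the second.

After this lemma, the only statistical input is the variance of a binomial proportion. It gives the mean and variance of the estimator together (Theorem 3.3), and convergence follows (Theorem 3.4). We also prove this last step in full, although its method is not new. It combines a squared $\ell_k$ norm, as in Chen et al. (2020), with the supermartingale argument of Robbins & Siegmund (1971).

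### 1.3. Comparison with Existing Work

We keep the outline of Liu et al. (2022): contraction, moments of the estimator, and stochastic approximation. We also borrow two of their devices, the Wasserstein distance (which they use for rewards) and subtraction of the minimum (which they use for transitions).

Their Appendices B and C contain six arguments. Mean and variance are each treated for transitions, for rewards with a zero dual maximizer, and for rewards with a positive one. These arguments use seven families of events and four outside results:

- Hoeffding's inequality;
- the concentration theorem of Fournier & Guillin (2015);
- a characterization of the dual maximizer from Hu & Hong (2013);
- a localization lemma for its empirical counterpart from Zhou et al. (2021).

Our proof needs none of these events or results. One case distinction remains, inside Lemma A.1, and it is deterministic.

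Their variance proof also excludes, by randomizing $\delta$, the case in which the lowest reward has probability exactly $e^{-\delta}$. Here that case needs no special treatment.

## 2. Distributionally Robust Policy Learning with a Simulator

### 2.1. A Distributionally Robust Formulation

Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in(0,1)$ and a radius $\delta>0$. Queried at $(s,a)$, the simulator returns independent copies of a pair $(r,s')$ with marginals $\nu^0_{s,a}$ and $p^0_{s,a}$. The two entries of a pair may be dependent.

**Assumption 2.1** (Bounded rewards). Every $\nu^0_{s,a}$ is supported in $[0,R_{\max}]$.

For $Q\in\mathbb R^{\mathcal S\times\mathcal A}$, write $V_Q(s)=\max_bQ(s,b)$. The robust Bellman operator is

$$\mathcal T(Q)(s,a)=\inf_{D_{\rm KL}(\nu\|\nu^0_{s,a})\le\delta}\mathbb E_\nu[r]+\gamma\inf_{D_{\rm KL}(p\|p^0_{s,a})\le\delta}\mathbb E_p[V_Q(s')].$$

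The optimal robust Q-function $Q^*$ is the solution of $\mathcal T(Q^*)=Q^*$ (Iyengar, 2005). Its existence and uniqueness follow from Lemma 3.2 below.

### 2.2. Strong Duality

For a bounded random variable $X$ and $\beta>0$, let

$$\rho_\beta(X)=-\beta\log\mathbb E\,e^{-X/\beta},\qquad\Phi(X)=\sup_{\beta>0}\{\rho_\beta(X)-\beta\delta\}.$$

We also write $\Phi(\mu)$ when $X$ has law $\mu$. Two elementary properties will be used.

**(P1)** $\Phi$ is monotone in $X$. For constants $c$, we have $\Phi(X+c)=\Phi(X)+c$ and $\Phi(c)=c$.

**(P2)** $\rho_\beta(X)$ is nondecreasing in $\beta$, and tends to $\operatorname{ess\,inf}X$ as $\beta\downarrow0$.

The first is immediate. The second holds because $e^{-\rho_\beta(X)}$ is the power mean of order $1/\beta$ of $e^{-X}$. Admitting $\beta=0$ through this limit, as Liu et al. (2022) do, leaves $\Phi$ unchanged.

**Lemma 2.2** (Hu & Hong, 2013, Theorem 1). *If $Z\sim P_0$ and $h$ is bounded and measurable, then $\inf_{D_{\rm KL}(P\|P_0)\le\delta}\mathbb E_P[h]=\Phi(h(Z))$.*

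We use this lemma only to write the operator in the form on which the algorithm is built:

$$\mathcal T(Q)(s,a)=\Phi(r)+\gamma\,\Phi(V_Q(s')),\qquad r\sim\nu^0_{s,a},\quad s'\sim p^0_{s,a}.\tag{1}$$

## 3. Q-Learning in Distributionally Robust RL

### 3.1. Review of Distributionally Robust Q-Learning

Let $\Phi[x_1,\dots,x_n]$ denote $\Phi$ evaluated at the empirical law of $x_1,\dots,x_n$.

**Definition 3.1** (Liu et al., 2022). Fix $\varepsilon\in(0,1/2)$. Draw $N$ with $\mathbb P(N=n)=p_n=\varepsilon(1-\varepsilon)^n$ for $n\ge0$, and then draw $2^{N+1}$ independent pairs $(r_i,s_i')$ from the simulator at $(s,a)$. For a real sequence $x=(x_i)$, put

$$\Delta_n(x)=\Phi[x_1,\dots,x_{2^{n+1}}]-\tfrac12\Phi[x_1,x_3,\dots,x_{2^{n+1}-1}]-\tfrac12\Phi[x_2,x_4,\dots,x_{2^{n+1}}]$$

and $\widehat\Phi(x)=x_1+\Delta_N(x)/p_N$. The estimator of (1) is

$$\widehat{\mathcal T}(Q)(s,a)=\widehat\Phi\big((r_i)_i\big)+\gamma\,\widehat\Phi\big((V_Q(s_i'))_i\big).\tag{2}$$

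**Algorithm 1** (Liu et al., 2022). Choose deterministic step sizes $\alpha_t\ge0$ with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, and start from $Q_1=0$. At each $t\ge1$, compute (2) from fresh samples at every $(s,a)$, and set

$$Q_{t+1}=(1-\alpha_t)Q_t+\alpha_t\widehat{\mathcal T}(Q_t).$$

### 3.2. Theoretical Guarantee

We begin with the standard contraction property.

**Lemma 3.2.** *For all $Q$ and $Q'$, $\|\mathcal T(Q)-\mathcal T(Q')\|_\infty\le\gamma\|Q-Q'\|_\infty$.*

*Proof.* Let $c=\|Q-Q'\|_\infty$. Then $V_{Q'}-c\le V_Q\le V_{Q'}+c$. Apply (P1) in (1). □

Next come the moments of the estimator. Let $p_\wedge$ be the least positive value of $p^0_{s,a}(s')$.

**Theorem 3.3.** *Under Assumption 2.1, there is $\kappa_r>0$, depending only on $\delta$ and the reward laws, such that for all $\varepsilon\in(0,1/2)$, $Q$ and $(s,a)$,*

$$\mathbb E\big[\widehat{\mathcal T}(Q)(s,a)\big]=\mathcal T(Q)(s,a),$$

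$$\mathsf{Var}\big[\widehat{\mathcal T}(Q)(s,a)\big]\le\frac{8}{\varepsilon(1-2\varepsilon)}\left(\frac{R_{\max}^2}{\kappa_r^2}+\frac{4\gamma^2\|Q\|_\infty^2}{p_\wedge^2}\right).$$

The proof is in Appendices A and B. In outline, Lemma A.1 bounds the plug-in error by a constant times the area between the true and empirical distribution functions. Hence $\mathbb E\Delta_n^2=O(2^{-n})$. The series for the variance is then bounded by a geometric series, and the series for the mean telescopes.

We can now prove the main theorem.

**Theorem 3.4** (Liu et al., 2022, Theorem 3.10). *Under Assumption 2.1, for every $\delta>0$ and $\varepsilon\in(0,1/2)$, the iterates of Algorithm 1 satisfy $Q_t\to Q^*$ almost surely.*

*Proof.* Let $d=|\mathcal S||\mathcal A|$, and take an even integer $k$ so large that $\eta:=1-\gamma d^{1/k}>0$. Since $\|x\|_\infty\le\|x\|_k\le d^{1/k}\|x\|_\infty$, Lemma 3.2 shows that $\mathcal T$ is a $(1-\eta)$-contraction for $\|\cdot\|_k$.

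The function $f(x)=\|x\|_k^2$ is $C^1$, and smooth away from $0$. Its Hessian there is homogeneous of degree zero, hence bounded. So for some $L$ and all $x,y$,

$$f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+L\|y\|_2^2.\tag{3}$$

Put $u_t=f(Q_t-Q^*)$, and write $Q_{t+1}-Q^*=x_t+\alpha_t\xi_t$ with

$$x_t=(1-\alpha_t)(Q_t-Q^*)+\alpha_t\big(\mathcal T(Q_t)-\mathcal T(Q^*)\big),\qquad\xi_t=\widehat{\mathcal T}(Q_t)-\mathcal T(Q_t).$$

Let $\mathbb E_t$ denote expectation given all draws before iteration $t$. By Theorem 3.3, $\mathbb E_t\xi_t=0$ and $L\,\mathbb E_t\|\xi_t\|_2^2\le B(1+u_t)$ for a constant $B$. In particular, every $u_t$ is integrable, by induction.

Choose $t_0$ such that $\alpha_t\le\min\{1,\eta/(\eta^2+B)\}$ for $t\ge t_0$. For these $t$, contraction gives $f(x_t)\le(1-\eta\alpha_t)^2u_t$, so (3) yields

$$\mathbb E_tu_{t+1}\le(1-\eta\alpha_t)^2u_t+B\alpha_t^2(1+u_t)\le u_t-\eta\alpha_tu_t+B\alpha_t^2.\tag{4}$$

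Thus $u_t+B\sum_{j\ge t}\alpha_j^2$ is a nonnegative supermartingale for $t\ge t_0$, and $u_t$ converges almost surely. Taking expectations in (4) and summing gives $\mathbb E\sum_t\alpha_tu_t<\infty$. Since $\sum_t\alpha_t=\infty$, the limit is zero almost surely. □

## 4. Conclusion

The convergence of distributionally robust Q-learning reduces to a deterministic Lipschitz estimate at the nominal law. The estimate holds for every radius and every bounded distribution, and its proof never identifies a dual maximizer.

Like the original theorem, our result concerns $\varepsilon<1/2$, where the expected number of samples per update is infinite. Reaching $\varepsilon>1/2$ requires cancellation among the three terms of $\Delta_n$. Wang et al. (2023a) treat that regime under the additional assumptions recalled in Section 1.1.

## A. Technical Lemmas

**Lemma A.1.** *Let $X$ be bounded, with essential infimum $x_0$. There is $\kappa\in(0,1]$, depending only on $\delta$ and the law of $X$, such that*

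$$|\Phi(X)-\Phi(Y)|\le\frac{\mathbb E|X-Y|}{\kappa}$$

*for every bounded $Y\ge x_0$ on the same probability space. If $\mathbb P(X=x_0)>0$, one may take $\kappa=\mathbb P(X=x_0)$.*

*Proof.* By (P1), we may assume $x_0=0$. Let $m(\beta)=\mathbb E\,e^{-X/\beta}$. This function is nondecreasing, and tends to $\mathbb P(X=0)$ as $\beta\downarrow0$. We claim that for every $\beta>0$,

$$|\rho_\beta(X)-\rho_\beta(Y)|\le\frac{\mathbb E|X-Y|}{m(\beta)}.\tag{5}$$

Since $\log z\le z-1$ and $x\mapsto\beta e^{-x/\beta}$ is 1-Lipschitz on $[0,\infty)$,

$$\rho_\beta(X)-\rho_\beta(Y)=\beta\log\frac{\mathbb E\,e^{-Y/\beta}}{m(\beta)}\le\frac{\beta\,\mathbb E[e^{-Y/\beta}-e^{-X/\beta}]}{m(\beta)}\le\frac{\mathbb E|X-Y|}{m(\beta)}.$$

For the other direction, $G=e^{-X/\beta}/m(\beta)$ is a probability density bounded by $1/m(\beta)$. Jensen's inequality under this density gives

$$\rho_\beta(X)-\rho_\beta(Y)=\beta\log\mathbb E\big[Ge^{(X-Y)/\beta}\big]\ge\mathbb E[G(X-Y)]\ge-\frac{\mathbb E|X-Y|}{m(\beta)}.$$

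This proves (5). If $\mathbb P(X=0)>0$, the lemma follows at once, because $m(\beta)\ge\mathbb P(X=0)$ for all $\beta$.

Otherwise $m(\beta)<e^{-\delta}$ for small $\beta$, so $\Phi(X)>0$. By (P2), there is $\beta_0>0$ with $\rho_{\beta_0}(X)<\Phi(X)$. Set $\kappa=m(\beta_0)$ and $w=\mathbb E|X-Y|/\kappa$. For $\beta\ge\beta_0$, the objectives defining $\Phi(X)$ and $\Phi(Y)$ differ by at most $w$, by (5). For $\beta<\beta_0$, (P2) and (5) give

$$\rho_\beta(X)-\beta\delta\le\rho_{\beta_0}(X)<\Phi(X),\qquad\rho_\beta(Y)-\beta\delta\le\rho_{\beta_0}(Y)<\Phi(X)+w.$$

By the first bound, the supremum defining $\Phi(X)$ may be restricted to $\beta\ge\beta_0$, so $\Phi(X)\le\Phi(Y)+w$. By the second, the objective for $Y$ is at most $\Phi(X)+w$ on both ranges, so $\Phi(Y)\le\Phi(X)+w$. □

We apply this inequality to the classical quantile coupling; see Bobkov & Ledoux (2019) for the computation used below.

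**Lemma A.2.** *Let $\mu$ be supported in an interval $I$ of length $M$, and let $\kappa$ be its constant from Lemma A.1. If $\mu_n$ is the empirical law of $n$ independent draws from $\mu$, then*

$$\|\Phi(\mu_n)-\Phi(\mu)\|_{L^2}\le\frac{M}{2\kappa\sqrt n}.$$

*Proof.* Let $F$ and $F_n$ be the distribution functions of $\mu$ and $\mu_n$. Almost surely, all draws lie in the support of $\mu$. Fix such a sample, let $U$ be uniform on $(0,1)$, and define $X=F^{-1}(U)$ and $Y=F_n^{-1}(U)$ through the quantile functions. Then $X\sim\mu$, $Y\sim\mu_n$ and $Y\ge\operatorname{ess\,inf}X$. Moreover,

$$|X-Y|=\int_I\big|\mathbb 1\{U\le F(x)\}-\mathbb 1\{U\le F_n(x)\}\big|\,dx.$$

Averaging over $U$ and using Lemma A.1, we obtain

$$|\Phi(\mu_n)-\Phi(\mu)|\le\frac1\kappa\int_I|F_n(x)-F(x)|\,dx.$$

Now take $L^2$ norms over the sample. Since $\mathbb E(F_n(x)-F(x))^2=F(x)(1-F(x))/n\le1/(4n)$, Minkowski's integral inequality gives the result. □

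## B. Missing Proof of Theorem 3.3

*Proof.* Let $\mu$, $M$ and $\kappa$ be as in Lemma A.2, and put $c=M/\kappa\ge M$. Form $\Delta_n$ and $\widehat\Phi$ from an i.i.d. sequence $(X_i)$ with law $\mu$, independent of $N$.

Subtract $\Phi(\mu)$ from each of the three values of $\Phi$ in $\Delta_n$, which leaves $\Delta_n$ unchanged. Each value uses at least $2^n$ draws, so Lemma A.2 gives $\|\Delta_n\|_{L^2}\le c\,2^{-n/2}$. As $\varepsilon<1/2$,

$$\mathbb E\left[\Big(\frac{\Delta_N}{p_N}\Big)^2\right]=\sum_{n\ge0}\frac{\mathbb E\Delta_n^2}{p_n}\le\frac{c^2}{\varepsilon}\sum_{n\ge0}(2-2\varepsilon)^{-n}=\frac{2(1-\varepsilon)c^2}{\varepsilon(1-2\varepsilon)}.$$

Using $\mathsf{Var}[Z+Z']\le2\mathsf{Var}[Z]+2\mathsf{Var}[Z']$ and $\mathsf{Var}[X_1]\le c^2/4$, we get

$$\mathsf{Var}[\widehat\Phi]\le\frac{4c^2}{\varepsilon(1-2\varepsilon)}.\tag{6}$$

Because $\Delta_N/p_N$ is integrable, we may compute its mean by conditioning on $N$. Since $X_1=\Phi(\mu_1)$, the sum telescopes, and Lemma A.2 identifies the limit:

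$$\mathbb E\widehat\Phi=\mathbb E\Phi(\mu_1)+\sum_{n\ge0}\big(\mathbb E\Phi(\mu_{2^{n+1}})-\mathbb E\Phi(\mu_{2^n})\big)=\Phi(\mu).\tag{7}$$

It remains to apply (6) and (7) to the two terms of (2).

- For the reward, take $M=R_{\max}$. Let $\kappa_r$ be the least of the constants of the finitely many laws $\nu^0_{s,a}$.
- For $V_Q(s')$, take $M=2\|Q\|_\infty$. This variable equals its essential infimum with probability at least $p_\wedge$, so Lemma A.1 allows $\kappa\ge p_\wedge$ for every $Q$.

Equations (1) and (7) give unbiasedness. The variance bound follows from (6) and the same inequality for the variance of a sum, which requires no independence between the two terms. □
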